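# Complete Axioms of Causal Relevance: Regular Feedback Systems and the Probabilistic Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Galles and Pearl gave five sound axioms for deterministic causal irrelevance and proposed testing sentences about it on directed graphs. The test fails for some theories with feedback. We prove that it is correct for *regular* theories. This class contains every system of continuous equations on compact real intervals that has a unique solution under each intervention, whatever its cycles. For regular theories, one further axiom scheme makes the five axioms complete, and the irrelevance relations are exactly the intersections of path-interception relations. The result can fail if one variable is two-dimensional or binary, if one equation is discontinuous, or if a loop on an unbounded domain has a degenerate equilibrium. We also show that three axioms are complete for probabilistic causal irrelevance. For finite-valued theories, two more determine exactly which probabilistic relations can accompany a given deterministic one.

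## 1 Introduction

In [Galles and Pearl, 1997], the claim that manipulating $X$ leaves $Y$ unchanged while $Z$ is held fixed receives two readings. The probabilistic reading concerns the distribution of $Y$, and obeys two axioms (their Theorem 1). The deterministic reading concerns the value of $Y$ in each state of the world, and obeys five of the six axioms of path interception (their Theorem 3). Neither list is proved complete. Their Theorem 8, which verifies deterministic sentences on directed graphs, relies on the completeness of the second list.

The closest later work is [Bonet, 2001]. Bonet found further deterministic axioms, presented complete calculi for two classes of recursive theories, and left completeness open for theories with feedback. The richer language of counterfactuals, which names individual values, was axiomatized for finite domains in [Halpern, 2000].

An example shows why feedback is an obstacle. Suppose that a tax $a$ cannot affect exports $b$ when inventory $c$ is fixed. Suppose also that, when the price $d$ is fixed, the tax cannot affect inventory and inventory cannot affect exports. May we conclude that the tax cannot affect exports? In a graph we may, since a path from $a$ to $b$ would have to visit $d$ twice. In a feedback system, however, an influence can enter $d$, circulate through $c$, and leave through $d$ again. Appendix A shows that this refutes the graphical method as originally stated.

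Our main result (Theorem 2) is that no such failure occurs in a regular theory, regardless of the number of variables or the arrangement of the loops. Regular theories have real-valued variables, continuous responses and nondegenerate equilibria. On compact intervals, continuity of the equations is enough, and no smoothness, monotonicity or stability is assumed. We obtain a complete axiomatization for these theories and prove that the graphical method is sound and complete for them.

Our second result (Theorem 1) concerns the probabilistic reading. For finite-valued theories, it characterizes the probabilistic relations that are compatible with a given deterministic relation. It yields complete axioms for probabilistic irrelevance, both in general and for each causal graph.

Section 2 fixes the semantics. Section 3 treats probabilistic irrelevance, and Section 4 treats deterministic irrelevance in regular theories. These two sections can be read independently.

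## 2 Causal Theories

**Definition 1 (Causal Theory)** A *causal theory* $T$ consists of a finite set $V$ of variables with domains $D_v$, a random exogenous state $u$, and an equation $v=f_v(V\setminus v,u)$ for each $v\in V$. The *subtheory* $T_z$ replaces the equations of $Z\subseteq V$ by $Z=z$. The variables in $Z$ are then *fixed*, and the others are *free*. Every subtheory must have exactly one solution for each $u$. The value of $Y$ in that solution is the *response* $Y_z(u)$.

We omit $u$ when it is held constant, and write unions by juxtaposition. The graph $G(T)$ has an arrow $a\to b$ when $f_b$ depends on $a$ for some $u$. We need two properties from [Galles and Pearl, 1997], stated here for sets of variables.

**Lemma 1** *Let $Z,Y,W$ be disjoint.*

- *(Composition) If $W_z=w$, then $T_z$ and $T_{zw}$ have the same solution.*
- *(Reversibility) If $Y_{zw}=y$ and $W_{zy}=w$, then $Y_z=y$ and $W_z=w$.*

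**Proof:** In the first case, the solution of $T_z$ solves $T_{zw}$. In the second, the solutions of $T_{zw}$ and $T_{zy}$ both solve $T_{zyw}$. They therefore coincide, and their common value satisfies every equation of $T_z$. □

A *relation* is a set of triples $(X,Z,Y)$ of pairwise disjoint subsets of $V$, with $X$ and $Y$ nonempty.

**Definition 2 (Causal Irrelevance)** $CI_T(X,Z,Y)$ holds if $Y_{xw}(u)=Y_{x'w}(u)$ for every $W\supseteq Z$ disjoint from $X$ and all $u,w,x,x'$.

This is the definition of Galles and Pearl, with all subtheories admitted, so $W$ may meet $Y$. Bonet requires $W\cap Y=\emptyset$. The two versions agree when $Y$ is a single variable. For larger $Y$, our results concern Definition 2. It satisfies

$$CI_T(X,Z,Y)\iff CI_T(a,Z,b)\ \text{ for all } a\in X,\ b\in Y. \tag{1}$$

From right to left, change $X$ one coordinate at a time. For the converse, suppose that two values of $a$ give different values of $b$. Fix $X$ at its values in the two solutions and apply Composition.

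Say that $S\subseteq V\setminus\{a,b\}$ *carries* $a$ to $b$ if, for some $u$ and some fixed values of all variables outside $S\cup\{a,b\}$, the response of $b$ varies with $a$. Thus $CI_T(a,Z,b)$ fails exactly when some carrier from $a$ to $b$ avoids $Z$.

**Lemma 2** *If $S$ is an inclusion-minimal carrier from $a$ to $b$ and $d\in S$, then $S\setminus d$ carries $d$ to $b$.*

**Proof:** Let $a=s$ and $a=s'$ give different values of $b$, and let $t,t'$ be the corresponding values of $d$. Minimality and Composition give $b_{a=s',d=t}=b_{a=s,d=t}\ne b_{a=s',d=t'}$. □

A *path* is a sequence of at least two distinct variables. We also regard it as a directed graph on $V$. For a directed graph $G$, the statement $int(X,Z,Y)_G$ means that every path of $G$ from $X$ to $Y$ meets $Z$.

**Definition 3 (Copy Theory)** The *copy theory* of a set $\Pi$ of paths has one exogenous state for each $\pi\in\Pi$, and one extra state. In state $\pi$, each variable of $\pi$ after the first equals its predecessor. All other equations read $v=0$. The common domain is either $\{0,1\}$ or $[0,1]$.

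In a copy theory, $CI_T(X,Z,Y)$ holds exactly when $int(X,Z,Y)_\pi$ holds for every $\pi\in\Pi$. In particular, if $\Pi$ consists of all paths of $G$, then $CI_T=int_G$. Letting $u$ select among small theories is the direct sum construction of [Bonet, 2001].

## 3 Probabilistic Causal Irrelevance

**Definition 4 (Probabilistic Causal Irrelevance)** $CI_P(X,Z,Y)$ holds if, for each $z$, the distribution of $Y_{xz}$ does not depend on $x$.

### 3.1 Comparison to Earlier Work

Conditional independence has no finite complete axiomatization [Studený, 1992]. We will see that its interventional counterpart has one. The numerical constraints on the interventional distributions of recursive theories were characterized in [Tian *et al.*, 2006]. A related qualitative notion, which compares fixing $X$ with leaving it free, is studied in [Vilasini and Colbeck, 2022] and [Grothus and Vilasini, 2024]. Our question is which relations can occur as $CI_P$, and which can occur together with a prescribed $CI_T$.

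### 3.2 Axioms of Probabilistic Causal Irrelevance

The following axioms concern a pair of relations, with $Q$ in the role of $CI_P$ and $C$ in the role of $CI_T$.

- **P1** (Right-Decomposition) $Q(X,Z,YW)\Rightarrow Q(X,Z,Y)$
- **P2** (Left-Intersection) $Q(X,ZW,Y)\ \&\ Q(W,ZX,Y)\Rightarrow Q(XW,Z,Y)$
- **P3** (Left Weak Union) $Q(XW,Z,Y)\Rightarrow Q(X,ZW,Y)$
- **P4** (Inclusion) $C(X,Z,Y)\Rightarrow Q(X,Z,Y)$
- **P5** (Idle Context) $C(W,ZX,Y)\Rightarrow\big[Q(X,Z,Y)\Leftrightarrow Q(X,ZW,Y)\big]$

Galles and Pearl list P1 and P2 and observe P4. Axiom P3 does not follow from P1 and P2, as the relation with the single triple $(\{a,c\},\emptyset,\{b\})$ shows. Axiom P5 is a relative of the rule for inserting and deleting actions in [Pearl, 1995].

Call a theory *finite* if its domains and its set of exogenous states are finite.

**Theorem 1 (Joint Completeness)** *In every causal theory, the pair $(C,Q)=(CI_T,CI_P)$ satisfies P1–P5. Conversely, let $C=CI_{T_0}$ for a finite theory $T_0$, and let $(C,Q)$ satisfy P1–P5. Then some finite theory has $CI_T=C$ and $CI_P=Q$.*

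The new theory may have larger domains than $T_0$, and its equations may share exogenous variables.

**Corollary 1** *A relation $Q$ equals $CI_P$ for some theory with graph $G$ if and only if $(int_G,Q)$ satisfies P1–P5. It equals $CI_P$ for some causal theory if and only if it satisfies P1–P3.*

### 3.3 Proofs of Soundness and Completeness

For soundness, P1 follows by marginalization, and P2 by changing first $X$ and then $W$. Axioms P3 and P4 are immediate. The premise of P5, together with Composition, gives $Y_{xzw}(u)=Y_{xz}(u)$ for all $u$ and $w$.

For completeness, fix $T_0$ and $C$. All carriers below are those of $T_0$. For disjoint $I$ and $Y\neq\emptyset$, define

$$R(I,Y)=Y\cup\{c\notin I\cup Y:\ \neg C(c,I,Y)\}.$$

**Lemma 3** *Let $A=R(I,Y)$, and let $F$ be the set of variables outside $A$ that some subset of $A$ carries to a member of $Y$.*

1. *Every $c\in A\setminus Y$ is carried to a member of $Y$ by a subset of $A$.*
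2. *If $a\in I$ and $\neg C(a,I\setminus a,Y)$, then $a\in F$.*
3. *For $J$ disjoint from $Y$, we have $R(J,Y)=A$ if and only if $J\cap A=\emptyset$ and $F\subseteq J$.*

**Proof:** By Lemma 2, a minimal carrier to a member of $Y$ that avoids $I$ lies inside $A$. This proves the first two claims.

Suppose $R(J,Y)=A$. Then $J\cap A=\emptyset$. A member of $F\setminus J$ would belong to $R(J,Y)=A$, which is impossible, so $F\subseteq J$.

Conversely, suppose $J\cap A=\emptyset$ and $F\subseteq J$. The first claim gives $A\subseteq R(J,Y)$. If the inclusion is strict, choose $c\in R(J,Y)\setminus A$ and a carrier $S$ from $c$ to a member of $Y$ that avoids $J$, with $|S|$ least among all such choices. By Lemma 2, each member of $S\setminus Y$ lies in $R(J,Y)$ and has a smaller carrier avoiding $J$. Hence $S\subseteq A$, and so $c\in F\subseteq J$, a contradiction. □

Say that $a\in I$ *acts on $Y$ under $I$* if $CI_P(a,I\setminus a,Y)$ fails. The next lemma produces one such action together with only those that the axioms force. It uses two constructions.

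The *product* of theories on $V$ runs them side by side, with tuples as values and with independent exogenous states. Both $CI_T$ and $CI_P$ of a product are the intersections of the corresponding relations of its factors.

To *mask* a variable $v$, identify $D_v$ with a cyclic group and add an independent uniform exogenous term $r_v$. The old value of $v$ becomes its *hidden* value, and its actual value is the hidden value plus $r_v$. The old equations govern the hidden values. This is the one-time pad [Shannon, 1949]. It only relabels values for each $u$, so it preserves $CI_T$. Fixing masked variables gives them independent uniform hidden values, whichever actual values are chosen. The actual values of the free masked variables are jointly uniform and independent of all hidden values.

**Lemma 4** *Suppose $a\in I$ and $\neg C(a,I\setminus a,Y)$. There is a finite theory $T'$ with $C\subseteq CI_{T'}$ in which $a'\in J$ acts on $Y'$ under $J$ exactly when*

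$$a'=a,\qquad Y\subseteq Y',\qquad R(J,Y)=R(I,Y).$$

**Proof:** Take $A$ and $F$ from Lemma 3, so that $a\in F$. For each $c\in(A\setminus Y)\cup F$, choose $b_c\in Y$ and a carrier $S_c\subseteq A$ from $c$ to $b_c$, with $|S_c|$ least. Lemma 2 gives

$$|S_d|<|S_c|\quad\text{for all } d\in S_c\setminus Y. \tag{2}$$

For each such $c$ we build a theory, the *channel* of $c$. Keep the equations of $S_c\cup\{b_c\}$, and substitute into them the state $u$ and the outside values that make $S_c$ a carrier. In place of $c$, these equations read an *input* $\pm1$, which names one of two values of $c$ that give different values of $b_c$. There is then a function $o_c\in\{\pm1\}$ of the value of $b_c$ that equals the input whenever $S_c\cup\{b_c\}$ is free.

In this channel, $c$ holds a sign $h_c$, with equation $h_c=1$, and all remaining variables have one-point domains. The input is defined as follows.

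- If $c=a$ or $c\in A\setminus Y$, the input is $h_c$.
- If $c\in F\setminus a$, the input is an independent uniform exogenous sign when $h_c=1$, and is $1$ when $h_c=-1$.

Mask every variable in every channel, except $a$ in its own channel, and form the product. Finally, give each $y\in Y$ an extra component

$$\delta_y=\rho_y\prod_{c:\ b_c=y}o_c .$$

Here $o_c$ is computed from the right-hand side of the equation for the hidden value of $y$ in the channel of $c$. The $\rho_y$ are new exogenous signs, uniform subject to $\prod_y\rho_y=1$. No equation reads $\delta_y$. Call the resulting theory $T'$.

For each exogenous state, the retained equations in a subtheory of a channel are, up to relabeling, those of a subtheory of $T_0$. Also, a free $\delta_y$ changes only if some channel value of $y$ changes. Thus all subtheories of $T'$ are uniquely solvable, and $C\subseteq CI_{T'}$.

Now fix $J=j$, and let $Y'$ be a set of free variables. The distribution of the hidden values depends on $j$ only through $h_a$, and only if $a\in J$. Free masked components are uniform and independent of the hidden values and the $\rho_y$. The free $\delta_y$ indexed by a proper subset of $Y$ are jointly uniform. If all of $Y$ is free, the $\delta_y$ are uniform subject to $\prod_y\delta_y=\prod_c o_c$.

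The distribution of $Y'$ can therefore depend on $j$ only when $a\in J$ and $Y\subseteq Y'$. In that case it determines, and is determined by, the number

$$\mu=E\Big[\prod_c o_c\Big]=\prod_c E[o_c].$$

If $J$ meets $A$, choose $c\in J\cap A$ with $|S_c|$ least. By (2), $S_c\cup\{b_c\}$ is free. So $o_c$ equals the uniform sign $h_c$, and $\mu=0$.

If $J$ misses $A$, every $o_c$ equals its input. Its mean is $1$ for $c\in A\setminus Y$ and $h_a$ for $c=a$. For $c\in F\setminus a$, its mean is $1/2$ if $c$ is fixed and $0$ if $c$ is free.

Thus $\mu=2^{1-|F|}h_a$ when $J\cap A=\emptyset$ and $F\subseteq J$, and $\mu=0$ otherwise. The third claim of Lemma 3 completes the proof. □

**Proof (of Theorem 1):** By P2 and P3, $Q(X,Z,Y)$ holds exactly when $Q(a,XZ\setminus a,Y)$ holds for every $a\in X$. The same is true of $CI_P$, so it suffices to match the triples of the form $(a,I\setminus a,Y)$.

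For each such triple outside $Q$, axiom P4 allows us to apply Lemma 4. Let $T$ be the product of all the resulting theories and a fully masked copy of $T_0$. The last factor has deterministic relation $C$, and no variable acts on anything in it. Hence $CI_T=C$, and each of our triples that lies outside $Q$ lies outside $CI_P$.

Conversely, suppose that $a$ acts on $Y'$ under $J$ in the factor built for $(a,I\setminus a,Y)$. Then $Y\subseteq Y'$ and $R(J,Y)=R(I,Y)=A$. By (1), the set $V\setminus JA$, if nonempty, is $C$-irrelevant to $Y$ given $J$. The same holds with $I$ in place of $J$. Applying P1 once and P5 twice gives

$$Q(a,J\setminus a,Y')\Rightarrow Q(a,J\setminus a,Y)\Rightarrow Q(a,V\setminus Aa,Y)\Rightarrow Q(a,I\setminus a,Y).$$

The last statement is false, so the first is false as well. □

**Proof (of Corollary 1):** Every theory satisfies $int_{G(T)}\subseteq CI_T$. Indeed, fix $X$ and a superset of $Z$, and consider the free variables that belong to $Y$ or reach it through free variables. If $Z$ intercepts all paths from $X$ to $Y$, their equations involve neither $X$ nor any other free variable. By uniqueness, their values do not depend on $x$. This proves that the axioms are necessary.

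For sufficiency, apply Theorem 1 to the binary copy theory of the paths of $G$. The resulting theory has graph $G$, since $a\to b$ is an arrow exactly when $CI_T(a,V\setminus\{a,b\},b)$ fails. For the second assertion, take $G$ complete. Then $int_G$ is empty, and P4 and P5 are vacuous. □

## 4 Causal Irrelevance in Regular Theories

Fix $u$, a subtheory $T_z$, a free variable $c$, and a nonempty set $W$ of other free variables. The *loop map* of $c$ through $W$ is

$$\ell(t)=c_{z,\,W=w(t)},\qquad\text{where } w(t)=W_{z,\,c=t}.$$

It sets $c$, records the reaction of $W$, and returns the reaction of $c$ to that record. By Lemma 1, its only fixed point is $c_z$.

**Definition 5 (Regular Theory)** A causal theory is *regular* if every $D_v$ is a nondegenerate real interval and the following hold for each $u$.

- **R1** Every response $Y_z$ is continuous in $z$.
- **R2** For every loop map whose fixed point is interior to $D_c$, the function $\ell(t)-t$ has opposite signs on the two sides of that point.

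**Lemma 5** *A causal theory is regular in each of the following cases.*

1. *The domains are nondegenerate compact intervals, and the $f_v$ are continuous for each $u$.*
2. *The domains are open intervals, the $f_v$ are continuously differentiable for each $u$, and the equations $v-f_v=0$ of each subtheory have a nonsingular Jacobian in the free variables at its solution. This includes all linear causal theories on $\mathbb R$.*

**Proof:** In the first case, the solution of $T_z$ is a function of $z$ with a closed graph and values in a compact space, so it is continuous. A continuous self-map of a compact interval with a single fixed point lies above the diagonal to the left of that point, and below it to the right.

In the second case, the implicit function theorem and uniqueness make the responses continuously differentiable. It suffices to show that $\ell'(c_z)\ne1$. Suppose otherwise, and differentiate the solutions of $T_{z,c=t}$ and $T_{z,W=w(t)}$ at $t=c_z$. The two derivative vectors agree on $W$, and both have $c$-component $1$. Both satisfy the linearized equations of the remaining free variables, so they are equal. This nonzero vector then satisfies all the linearized equations of $T_z$, contrary to nonsingularity. □

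### 4.1 Causal Irrelevance Axioms

Theorem 3 of [Galles and Pearl, 1997] states that $C=CI_T$ always satisfies the following.

- **D1** (Right-Decomposition) $C(X,Z,YW)\Rightarrow C(X,Z,Y)$
- **D2** (Left-Decomposition) $C(XW,Z,Y)\Rightarrow C(X,Z,Y)$
- **D3** (Strong Union) $C(X,Z,Y)\Rightarrow C(X,ZW,Y)$
- **D4** (Right-Intersection) $C(X,ZW,Y)\ \&\ C(X,ZY,W)\Rightarrow C(X,Z,YW)$
- **D5** (Left-Intersection) $C(X,ZW,Y)\ \&\ C(W,ZX,Y)\Rightarrow C(XW,Z,Y)$

Under Definition 2, D1 and D2 follow from (1), D3 and D5 from the definition, and D4 from Lemma 1. Conversely, every relation that satisfies D1–D5 has property (1).

Call a path $v_0,\dots,v_n$ *open* if $C(v_0,V\setminus\{v_0,\dots,v_n\},v_n)$ fails. Call it a *chain* if each of its segments $v_i,\dots,v_j$, with $i<j$, is open. We add one axiom.

- **D6** (Chain) If $C(a,Z,b)$ fails, then some chain from $a$ to $b$ avoids $Z$.

For each finite $V$, this scheme is a finite set of Boolean sentences about $C$. Chains play the role that "fragments" play in Bonet's treatment of recursive theories. With feedback there is no causal order from which to read off a chain, and the main task is to construct one.

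**Theorem 2 (Completeness for Regular Theories)** *For a relation $C$ on $V$, the following are equivalent.*

1. *$C=CI_T$ for a regular theory $T$.*
2. *$C$ satisfies D1–D6.*
3. *$C$ is the intersection of the relations $int_G$ over a nonempty family of directed graphs on $V$.*
4. *$C=CI_T$ for a copy theory on $[0,1]$.*

### 4.2 Proof of the Chain Axiom

Let $T$ be regular, and suppose that $CI_T(a,Z,b)$ fails. Choose a minimal carrier $S$ from $a$ to $b$ that avoids $Z$. If $S$ is empty, the path $a,b$ is a chain. Otherwise, hold $u$ and the variables outside $S\cup\{a,b\}$ at values that make $S$ a carrier, for the rest of the proof. We will order $S$ so that it forms a chain from $a$ to $b$.

A subscript $s$ stands for $a=s$. Put $B_a(s)=b_s$, a nonconstant function. For nonempty $W\subseteq S$, minimality implies that $b_{s,w}$ does not depend on $s$; call it $B_W(w)$. All these functions are continuous. For $c\in S$ and $W'\subseteq S\setminus W$, Composition gives

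$$B_a(s)=B_c(c_s),\qquad B_W(w)=B_{WW'}(w,W'_{s,w})\qquad\text{for all } s. \tag{3}$$

**The base point.** Call a number *exceptional* in either of two cases:

- some $B_v$, with $v\in S\cup\{a\}$, takes that value throughout a nondegenerate interval;
- it equals $B_c(t)$, where $c\in S$ and $t$ is the least or greatest element of $\{c_s:s\in D_a\}$.

Every nondegenerate interval contains a rational, so only countably many numbers are exceptional. The range of $B_a$ is a nondegenerate interval. We may therefore choose $a^\circ$ such that $\lambda=B_a(a^\circ)$ is not exceptional.

Write $v^\circ$ for the value of $v$ when $a=a^\circ$, and call it the *base value*. Then $b^\circ=\lambda$. For $c\in S$, we have $B_c(c^\circ)=\lambda$, and $c^\circ$ is interior to the interval $\{c_s:s\in D_a\}$. Moreover,

$$\text{no } B_v,\ v\in S\cup\{a\},\ \text{equals } \lambda \text{ throughout a nondegenerate interval.} \tag{4}$$

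For distinct $c,d\in S$, write $c\prec d$ if $d_{s,\,c=c^\circ}=d^\circ$ for all $s$. In words, holding $c$ at its base value shields $d$ from $a$.

**Step 1.** *For distinct $c,d\in S$, either $c\prec d$ or $d\prec c$.*

Put $g(s,t)=d_{s,\,c=t}$ and $h(s,r)=c_{s,\,d=r}$. If neither relation holds, there are $s_1,s_2$ with $g(s_1,c^\circ)\ne d^\circ$ and $h(s_2,d^\circ)\ne c^\circ$. Reflecting a domain preserves regularity, so we may assume that

$$g(s_1,c^\circ)>d^\circ=g(a^\circ,c^\circ),\qquad h(s_2,d^\circ)>c^\circ .$$

The function $t\mapsto h(a^\circ,g(a^\circ,t))$ is a loop map with the interior fixed point $c^\circ$. By R2, it lies below the diagonal on one side of $c^\circ$. By continuity, that side contains an open interval $N$, with endpoint $c^\circ$, on which

$$g(a^\circ,t)<g(s_1,t),\qquad h(a^\circ,g(a^\circ,t))<t<h(s_2,g(a^\circ,t)).$$

Given $t\in N$, choose $r$ slightly larger than $g(a^\circ,t)$. Then, for all $t'$ sufficiently near $t$,

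$$g(a^\circ,t')<r<g(s_1,t'),\qquad h(a^\circ,r)<t'<h(s_2,r).$$

By the intermediate value theorem, $r=g(s,t')$ for some $s$, and $t'=h(s',r)$ for some $s'$. Two applications of (3) give

$$B_c(t')=B_{cd}(t',r)=B_d(r).$$

So $B_c$ is locally constant on $N$, and hence constant on $N$. By continuity at $c^\circ$, its value there is $\lambda$. This contradicts (4).

**Step 2.** *Let $c\in S$, and let $W\subseteq S\setminus c$ be nonempty, with $c\prec d$ for every $d\in W$. Then $s\mapsto c_{s,\,W=W^\circ}$ takes values on both sides of $c^\circ$.*

Let $\ell_s$ be the loop map of $c$ through $W$ when $a=s$. The hypothesis gives $\ell_s(c^\circ)=c_{s,\,W=W^\circ}$.

Choose $\varepsilon>0$ such that $[c^\circ-2\varepsilon,c^\circ+2\varepsilon]$ lies in the range of $s\mapsto c_s$. This continuous function maps some compact interval $K\subseteq D_a$ exactly onto $[c^\circ-\varepsilon,c^\circ+\varepsilon]$.

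On the rectangle $K\times[c^\circ-2\varepsilon,c^\circ+2\varepsilon]$, the continuous function $\ell_s(t)-t$ vanishes precisely on the graph $t=c_s$. The parts of the rectangle above and below the graph are both connected. The function has constant sign on each, and by R2 the two signs are opposite. The line $t=c^\circ$ meets both parts, which proves the claim.

**Step 3.** *Let $c\in S$, and let $W\subseteq S\setminus c$ be nonempty. If $s\mapsto c_{s,\,W=W^\circ}$ takes values on both sides of $c^\circ$, then $B_{Wc}(w,t)=B_W(w)$ near $(W^\circ,c^\circ)$.*

Choose $s_-$ and $s_+$ that give values below and above $c^\circ$. For $(w,t)$ near the base values, we still have $c_{s_-,w}<t<c_{s_+,w}$. Hence $t=c_{s,w}$ for some $s$, and (3) applies.

**Step 4.** *The relation $\prec$ is a linear order on $S$.*

If $c\prec d$, then $c_{s,\,d=d^\circ}$ is not constant, by Step 2. So $d\prec c$ fails. In view of Step 1, it remains to exclude a cycle $c\prec d\prec e\prec c$.

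Since $e\prec c$, Step 2 shows that $e_{s,\,c=c^\circ}$ takes values on both sides of $e^\circ$. Since $c\prec d$, Composition gives

$$e_{s,\,c=c^\circ,\,d=d^\circ}=e_{s,\,c=c^\circ}.$$

By Step 3, $B_{cde}$ does not depend on its $e$-coordinate near the base values. Rotating the cycle gives the same conclusion for the other two coordinates. Thus $B_{cde}$ is constant on a box around the base values. By (3) with $s=a^\circ$, and by continuity, $B_c$ is constant near $c^\circ$. This contradicts (4).

List $S$ as $v_1\prec\dots\prec v_{n-1}$, and put $v_0=a$ and $v_n=b$. Steps 2 and 3 allow us to delete the first variable of any subset of $S$ with at least two members. Repeating the deletion, we find that for each nonempty $W\subseteq S$, with last variable $v$,

$$B_W(w)=B_v(w_v)\qquad\text{for all } w \text{ near } W^\circ, \tag{5}$$

where $w_v$ is the $v$-coordinate of $w$.

**Step 5.** *Every segment $v_i,\dots,v_j$ is open.*

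Let the subscript $[t]$ mean that $v_0,\dots,v_{i-1}$ are fixed at their base values and $v_i$ is fixed at $t$. Let $t$ range over a sufficiently small nondegenerate interval $N$ containing $v_i^\circ$. By (5), or by definition if $i=0$, we have $b_{[t]}=B_{v_i}(t)$. Hence, by (4),

$$b_{[t]}\ \text{ is not constant on } N. \tag{6}$$

This settles the case $j=n$.

Suppose $j<n$, and put $d=v_j$ and $L=\{v_{j+1},\dots,v_n\}$. We claim that

$$L_{[t],\,d=d^\circ}=L^\circ\qquad\text{for } t\in N. \tag{7}$$

For the coordinate $b$, this follows from (5). For $e\in L\setminus b$, let $y(t)=e_{[t],\,d=d^\circ}$. This function is continuous, and $y(v_i^\circ)=e^\circ$. For $N$ small enough, Composition and (5) give

$$\lambda=b_{[t],\,d=d^\circ}=b_{[t],\,d=d^\circ,\,e=y(t)}=B_e(y(t)).$$

By (4), the interval $y(N)$ is the single point $e^\circ$. This proves (7).

If the segment were not open, $d_{[t],\,L=L^\circ}$ would not depend on $t$, and would therefore equal $d^\circ$. Together with (7), Reversibility would give $L_{[t]}=L^\circ$ on $N$. Since $b\in L$, this contradicts (6).

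The path $v_0,\dots,v_n$ is thus a chain from $a$ to $b$ that avoids $Z$. □

### 4.3 Causal Relevance and Directed Graphs

**Proof (of Theorem 2):** Sections 4.1 and 4.2 show that condition 1 implies condition 2.

Assume condition 2, and let $\Pi$ be the set of chains of $C$. By D6, if $C(a,Z,b)$ fails, then a chain from $a$ to $b$ avoids $Z$. By D3, the converse holds too. Segments of chains are chains, so $C(a,Z,b)$ holds exactly when $int(a,Z,b)_\pi$ holds for all $\pi\in\Pi$. Property (1) extends this to sets of variables. Thus $\Pi$, together with the empty graph, is a family as in condition 3.

Given condition 3, the copy theory of all paths of all graphs in the family satisfies condition 4. Finally, condition 4 implies condition 1 by Lemma 5. □

Every Boolean sentence about irrelevance is equivalent to a conjunction of sentences

$$\alpha_1\ \&\ \cdots\ \&\ \alpha_m\ \Rightarrow\ \beta_1\vee\cdots\vee\beta_k, \tag{8}$$

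in which the $\alpha_i$ and $\beta_j$ are irrelevance statements. If $k=0$, a theory with constant equations refutes (8). For $k\ge1$, Galles and Pearl call the sentences $\alpha_1\ \&\cdots\&\ \alpha_m\Rightarrow\beta_j$ its *Horn components*.

**Corollary 2 (Graphical Verification for Regular Theories)** *Sentence (8) holds in all regular theories on $V$ if and only if one of its Horn components, read as a sentence about path interception, holds in all directed graphs on $V$. Otherwise, (8) fails in a copy theory with at most $k$ paths.*

**Proof:** Suppose that the $j$th component holds in all graphs, and that a regular theory $T$ satisfies every $\alpha_i$. Each graph in the family given by Theorem 2 satisfies every $\alpha_i$, and hence $\beta_j$. So $T$ satisfies $\beta_j$.

Otherwise, for each $j$ there is a graph that satisfies every $\alpha_i$ and contains a path $\pi_j$ violating $\beta_j$. As a subgraph, $\pi_j$ also satisfies every $\alpha_i$. The copy theory of $\pi_1,\dots,\pi_k$ refutes (8). □

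Transitivity still fails in regular theories. In the copy theory of the two paths $a,c$ and $c,b$, the variable $a$ is relevant to $c$ and $c$ is relevant to $b$, but $a$ is irrelevant to $b$. Theorem 2 shows that every departure of a regular theory from the laws of graphs can be reproduced in this way, by letting different states $u$ use different paths.

## 5 Conclusions

For regular theories, feedback produces no pattern of irrelevance beyond those produced by mixing simple paths. Axioms D1–D6 are complete, and sentences can be checked on graphs without knowledge of the equations or the loops. Probabilistic irrelevance is governed exactly by P1–P3. In finite theories, P4 and P5 account for all of its interaction with deterministic irrelevance.

Axiom D6 is a scheme whose instances grow with $V$, and Theorem 2 does not extend to arbitrary theories. We do not know whether its conclusion holds for feedback theories in which all variables are binary.

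## A Appendix: Counterexamples

Each theory below violates a Horn sentence that holds in all graphs. It therefore satisfies D1–D5 but not D6, and it contradicts the unrestricted form of Theorem 8 of [Galles and Pearl, 1997]. In every example, the equation of $a$ is $a=0$.

The first three examples concern the sentence from the introduction:

$$C(a,c,b)\ \&\ C(a,d,c)\ \&\ C(c,d,b)\ \Rightarrow\ C(a,\emptyset,b). \tag{9}$$

It holds in graphs, since a path from $a$ to $b$ would contain $c$, with $d$ both before and after it.

**A two-dimensional variable.** These equations come from the proof of Theorem 11 in [Bonet, 2001]. Let $a,b,c\in[0,1]$ and $d\in[0,1]^2$, with

$$d=(a,c),\qquad c=d_1,\qquad b=d_2 .$$

The only loop has the unique solution $c=a$, $d=(a,a)$, which gives $b=a$. If $c$ is fixed and $d$ is free, then $b=c$. If $d$ is fixed, it determines both $c$ and $b$. So (9) fails.

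**A binary variable.** Let $a\in\{0,1\}$, $b,c\in[0,1]$ and $d\in[0,3]$, with

$$d=2a+c,\qquad c=\varphi(d),\qquad b=\psi(d).$$

On $[0,1]$, put $\varphi(d)=0$ and $\psi(d)=d$. On $[2,3]$, put $\varphi(d)=1$ and $\psi(d)=d-2$. Interpolate linearly on $[1,2]$. The loop has the unique solution $c=a$, $d=3a$, which gives $b=a$. The premises of (9) hold as before. Here every equation is continuous, and the one discrete variable is not even on the loop.

**A discontinuous equation.** In the preceding example, let $a$ range over $[0,1]$ and put $d=2\lfloor a+1/2\rfloor+c$. All domains are now compact intervals, and (9) still fails.

**A degenerate equilibrium.** Let all variables range over $\mathbb R$, with

$$c_i=m+\tfrac14|a-m|\quad(i=1,2,3),\qquad m=\tfrac13(c_1+c_2+c_3),\qquad b=\min(m,c_1,c_2,c_3).$$

If $m$ is fixed, no loop remains. If $m$ is free and some $c_i$ is fixed, substitution gives a fixed-point equation for $m$ with Lipschitz constant at most $5/6$. If $m$ and all the $c_i$ are free, then $|a-m|=0$, and so $b=a$. Every subtheory thus has a unique solution, and R1 holds. Condition R2 fails, since the loop map $t\mapsto t+\frac14|a-t|$ touches the diagonal without crossing it.

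Suppose that some $c_i$ is fixed and $b$ is free. Every free $c_j$ is at least $m$. If $m$ is free, it is therefore at least the mean of the fixed $c_j$. So $b$ is the least of the fixed values among $m,c_1,c_2,c_3$, and $CI_T(a,c_i,b)$ holds. Clearly $CI_T(c_i,m,c_j)$ holds for $i\ne j$.

In a graph, these statements exclude every path from $a$ to $b$. Such a path would contain all three $c_i$, and would therefore visit $m$ twice. In the theory, however, $b=a$.
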